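# Dynamic Alignment Kernels as Mixtures of Squares

Claude

*Autonomous unpublished manuscript*

## Abstract

A pair hidden Markov model scores two sequences by the probability of generating them together. Watkins gave three conditions for this score to be conditionally symmetrically independent, and hence a kernel.

This paper proves his theorem by multiplying out one product. No auxiliary model is built, and no theorem about positive semidefinite matrices is used.

One hypothesis needs care. If the symmetry condition refers only to the two complete output sequences, as its wording suggests, the theorem is false, and we give a counterexample. The short proof applies the condition to the insertions. A separate argument extends the theorem to the weakest symmetry condition under which conditioning on the doubly emitting states can succeed.

## 1 Introduction: Alignment Scores as Dot-Products

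Many linear methods of learning see their data only through dot-products. They can therefore be applied to sequences of different lengths, provided that the score used to compare sequences has the following form.

**Definition 1** *A function $k$ of two sequences is a* kernel *if $k(a,b)=\phi(a)\cdot\phi(b)$ for some mapping $\phi$ into a real inner-product space.*

In biological sequence analysis, a standard score is the joint probability of $a$ and $b$ under a pair hidden Markov model, or PHMM [DEKM98]. Proposition 1 of [Wat99] gives conditions under which this probability is a kernel of a special kind: once a hidden variable is known, $a$ and $b$ are independent samples from a single distribution.

Section 2 describes earlier proofs, and sections 3 and 4 give the definitions. Section 5 contains the correction to the statement and the whole of the short proof. Section 6 strengthens the result and is not needed for that proof.

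## 2 Earlier Approaches to Alignment Kernels

### 2.1 Splitting States

[Wat99] first builds an equivalent model, possibly infinite, in which each doubly emitting state is replaced by a network of states that emit independent symbols. It then conditions on the doubly emitting states visited. It factorises the distribution of the insertion states, factorises that of the output given those states, and sums the insertion states out.

This shows that the two sequences are conditionally independent. It does not show that their conditional distributions are equal, and the symmetry hypothesis is never used.

### 2.2 Convolution and Rational Kernels

[Hau99] shows that a convolution of kernels is a kernel, and applies this to PHMMs. [VSA04] writes a local alignment score as a sum of convolutions in which gap kernels alternate with substitution kernels. [CHM04] proves the corresponding closure properties for weighted transducers; see also the survey [Gho19].

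This is the simplest earlier route that we know. One shows that a tensor product of kernels is a kernel, sums its feature vectors over all ways of cutting a sequence, and passes to a limit to handle infinite sums. The conclusion is positive semidefiniteness, which is weaker than Watkins's conclusion, as section 3 recalls.

We borrow from both approaches. Cutting a run at its doubly emitting states is Watkins's idea, and we arrive at his feature space. Treating concatenation as a product of scores follows Haussler, and identity (1) below is the elementary rank-one case of his convolution theorem. The simplification is that this case alone suffices, and that it gives the stronger conclusion.

## 3 Conditional Symmetric Independence and Concatenation

A *word* is a finite, possibly empty, sequence over a finite or countable alphabet $\mathcal B$. For distributions $f,g$ on words, put $(f\otimes g)(a,b)=f(a)g(b)$. We call $f\otimes f$ a *square*.

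**Definition 2** *A distribution $p$ on pairs of words is* conditionally symmetrically independent *(CSI) if it is a finite or countable mixture of squares:*

$$p=\sum_j w_j\,f_j\otimes f_j,\qquad w_j\ge 0,\quad \sum_j w_j=1 .$$

Such a $p$ is a kernel, with $\phi(a)=\langle\sqrt{w_j}\,f_j(a)\rangle_j$.

The converse, left open in [Wat99], is known to fail from the theory of completely positive matrices [MM62]. An example of a standard type, on the integers modulo 5, has $p(i,i)=5/55$ and $p(i,i\pm1)=3/55$. Its eigenvalues $(5+6\cos(2\pi k/5))/55$ are positive. In a mixture of squares equal to $p$, each $f_j$ of positive weight would be supported on at most two points. The diagonal would then have mass at least $1/2$, whereas it has mass $25/55$.

Write $fg$ for the distribution of a sample from $f$ followed by an independent sample from $g$. For distributions $P,Q$ on pairs of words, define $PQ$ likewise, concatenating in each coordinate:

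$$(fg)(a)=\sum_{a'a''=a}f(a')g(a''),\qquad (PQ)(a,b)=\sum_{a'a''=a}\ \sum_{b'b''=b}P(a',b')\,Q(a'',b'').$$

These products are associative and distribute over mixtures. When $P=f\otimes g$ and $Q=f'\otimes g'$ the double sum separates, so

$$(f\otimes g)(f'\otimes g')=ff'\otimes gg'. \tag{1}$$

## 4 Pair Hidden Markov Models

A PHMM is a finite Markov chain that writes two words $a$ and $b$ from left to right. It has four kinds of state:

- A state of $\mathcal S^{AB}$ appends a symbol to each word, using its own distribution on $\mathcal B\times\mathcal B$.
- A state of $\mathcal S^{A}$ appends a symbol to $a$, using its own distribution on $\mathcal B$.
- A state of $\mathcal S^{B}$ does the same for $b$.
- A state of $\mathcal S^{-}$ writes nothing.

Given the path of the chain, emissions at different steps are independent. The chain begins at START and stops at END, which it reaches with probability one. These two states are counted in $\mathcal S^{AB}$, but each emits a pair of empty words, so its emission distribution is a square. Let $p$ be the distribution of $(a,b)$.

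The *skeleton* of a run is the list $c=\langle c_0,\dots,c_n\rangle$ of its visits to $\mathcal S^{AB}$, from $c_0=\text{START}$ to $c_n=\text{END}$. The *gap from $s$ to $t$* is the part of a run strictly between a visit to $s\in\mathcal S^{AB}$ and the next visit to $\mathcal S^{AB}$, conditioned on that next visit being to $t$. A gap inserts one word into $a$ and one into $b$. We consider only skeletons and gaps of positive probability.

**Definition 3** *A PHMM has the* independent insertion property *if, in each gap, the list of $\mathcal S^A$-states visited is independent of the list of $\mathcal S^B$-states visited.*

## 5 Symmetric PHMMs as Mixtures of Squares

The hypotheses of [Wat99] are as follows.

1. Exchanging the labels $\mathcal S^A$ and $\mathcal S^B$ preserves the joint distribution of the sequences generated.
2. Each state of $\mathcal S^{AB}$ has a CSI emission distribution.
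3. The model has the independent insertion property.

If condition 1 means only that $p$ is preserved, these hypotheses do not suffice. Take $\mathcal B=\{x\}$ and states $\mathsf A\in\mathcal S^A$, $\mathsf B\in\mathcal S^B$ and $\mathsf M,\mathsf N\in\mathcal S^{AB}$. Let the chain follow each of the paths

$$\text{START}\to\mathsf A\to\mathsf M\to\text{END},\qquad \text{START}\to\mathsf B\to\mathsf N\to\text{END}$$

with probability $1/2$. Then $p(xx,x)=p(x,xx)=1/2$, both before and after the exchange. Condition 2 holds because the point mass at $(x,x)$ is a square. Condition 3 holds because every gap is deterministic. But $p(x,x)=0$ while $p(x,xx)>0$, so $p$ is not even a kernel.

That literal statement therefore has no proof. The example escapes because an imbalance in one gap is offset by the opposite imbalance in another. We exclude this by applying condition 1 gap by gap, as condition 3 already is:

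> **1′.** In each gap, exchanging the labels $\mathcal S^A$ and $\mathcal S^B$ preserves the joint distribution of the two words inserted.

Condition 1′ holds for models with the usual mirror symmetry, namely a permutation of the states that fixes each state of $\mathcal S^{AB}$, exchanges $\mathcal S^A$ with $\mathcal S^B$, and preserves transition and emission probabilities.

**Proposition 1** *If a PHMM satisfies conditions 1′, 2 and 3, then $p$ is CSI.*

**Proof**

Fix a skeleton $c$, and let $P_c$ be the distribution of $(a,b)$ given $c$. Let $E_i$ be the emission distribution of $c_i$, and let $u_i,v_i$ be the distributions of the two words inserted in the gap from $c_{i-1}$ to $c_i$. These two words are independent by condition 3, since each is emitted separately from its own list of states.

By the Markov property, the successive gaps and the emissions of the $c_i$ are independent given $c$. Hence

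$$P_c=(u_1\otimes v_1)\,E_1\cdots(u_n\otimes v_n)\,E_n. \tag{2}$$

Condition 2 gives mixtures $E_i=\sum_j w_{ij}\,e_{ij}\otimes e_{ij}$. Multiplying out by (1),

$$P_c=\sum_{j_1,\dots,j_n}w_{1j_1}\cdots w_{nj_n}\;(u_1e_{1j_1}\cdots u_ne_{nj_n})\otimes(v_1e_{1j_1}\cdots v_ne_{nj_n}). \tag{3}$$

By condition 1′, $u_i=v_i$, so (3) is a countable mixture of squares. There are countably many skeletons, so the same is true of $p=\sum_c\Pr(c)\,P_c$. ∎

The feature map can be read from (3). The coordinate of $\phi(a)$ indexed by $(c,j_1,\dots,j_n)$ is

$$\sqrt{\Pr(c)\,w_{1j_1}\cdots w_{nj_n}}\;\;(u_1e_{1j_1}\cdots u_ne_{nj_n})(a).$$

Nothing established by the original argument has been lost. Equation (3) uses only conditions 2 and 3, and it is the factorisation with which the proof in [Wat99] ends. Silent states, arbitrary transitions within gaps, and countably infinite emission mixtures are all allowed. Condition 1′ serves only to make the two factors in each term of (3) equal, and any other hypothesis that does so may replace it.

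## 6 Weakening the Symmetry Condition

A more cautious repair of condition 1 keeps it as a statement about whole runs, and merely records the skeleton along with the output:

> **1″.** Exchanging the labels $\mathcal S^A$ and $\mathcal S^B$ preserves the joint distribution of $(c,a,b)$.

Write $P^\top(a,b)=P(b,a)$, and note that $(PQ)^\top=P^\top Q^\top$ for our product. Under conditions 2 and 3, equation (2) shows that the exchange turns $P_c$ into $P_c^\top$. So condition 1″ says exactly that every $P_c$ is symmetric.

This condition follows from 1′. It is also necessary if $a$ and $b$ are to be independent and identically distributed given a hidden variable that determines the skeleton, as Watkins's variable does. We now show that it is sufficient.

**Proposition 2** *If a PHMM satisfies conditions 1″, 2 and 3, then every $P_c$ is CSI, and hence so is $p$.*

**Proof**

We first reduce the proposition to a cancellation rule, and then prove the rule.

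> *Let $u,v$ be distributions on words, $Q$ a distribution on pairs of words, and $E$ a symmetric distribution on $\mathcal B\times\mathcal B$ whose matrix has rank at least two. If $P=(u\otimes v)EQ$ is symmetric, then $u=v$ and $Q$ is symmetric.*

In (2), each $E_i$ of rank one is the product of its marginals, and (1) merges it with its neighbours. This includes the factors for START and END. What remains is

$$P_c=(u'_0\otimes v'_0)\,E'_1\,(u'_1\otimes v'_1)\cdots E'_m\,(u'_m\otimes v'_m),$$

where each $E'_i$ is CSI and has rank at least two. Applying the rule $m$ times gives $u'_i=v'_i$ for $i<m$, and shows that $u'_m\otimes v'_m$ is symmetric, so that $u'_m=v'_m$ too. Multiplying out as in (3) now writes $P_c$ as a mixture of squares.

To prove the rule, extend both products to real-valued functions by the same formulas. Enumerate the alphabet, and order words by length and then lexicographically. For $f\ne0$, let $\ell(f)$ be the least word at which $f$ is non-zero. Concatenation is strictly increasing in each argument, so for non-zero $f,g$,

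$$fg\neq0\quad\text{and}\quad \ell(fg)=\ell(f)\,\ell(g). \tag{4}$$

Ordering pairs of words lexicographically shows in the same way that a product of non-zero functions on pairs is non-zero.

We have $P=(u\otimes v)EQ=(v\otimes u)EQ^\top$. Exchanging the two expressions if necessary, assume that $r=\ell(v)$ is no longer than $\ell(u)$. Let $q$ be a shortest word with $Q(\cdot,q)\ne0$, and put $z_y=E(\cdot,y)$ for each symbol $y$. The first expression shows that $P(\cdot,b)=0$ when $|b|<|r|+1+|q|$, and that

$$P(\cdot,ryq)=u\,z_y\,f,\qquad\text{where } f=v(r)\,Q(\cdot,q)\ne0, \tag{5}$$

because only one way of cutting $ryq$ contributes. The linear map $z\mapsto uzf$ is injective by (4). So the columns (5) span a space of dimension at least two.

Thus $|r|+1+|q|$ is the least length of a word indexing a non-zero column of $P$. In the second expression also, only one cut of such a word can contribute, namely $ryq=r'y'q'$ with $|r'|=|\ell(u)|$ and $y'$ a symbol. It gives

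$$P(\cdot,ryq)=u(r')\;v\,z_{y'}\,Q^\top(\cdot,q').$$

If $|r'|>|r|$, then $y'$ and $q'$ do not depend on $y$, so these columns are all multiples of one function. That is impossible. Hence $r'=r$, $y'=y$ and $q'=q$. With $g=u(r)\,Q^\top(\cdot,q)$, linearity gives

$$uzf=vzg\qquad\text{for every } z \text{ in the column space of } E.$$

Put $\lambda=u(r)/v(r)$, $d=u-\lambda v$ and $h=g-\lambda f$. Then $d(r)=0$ and $dzf=vzh$. Suppose that $d\ne0$. By (4), $h\ne0$, and for every non-zero $z$ in the column space,

$$\ell(d)\,\ell(z)\,\ell(f)=r\,\ell(z)\,\ell(h).$$

That space has dimension at least two, so by elimination the symbol $\ell(z)$ takes at least two values. Changing it alters the left side only at position $|\ell(d)|+1$, and the right side only at position $|r|+1$. These positions must agree. Therefore $\ell(d)=r$, contradicting $d(r)=0$.

So $u=\lambda v$, and $\lambda=1$ because both are distributions. Finally $(u\otimes u)E(Q-Q^\top)=0$, which forces $Q=Q^\top$. ∎

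## 7 Conclusion

Given its skeleton, a PHMM satisfying conditions 1′, 2 and 3 is a product of mixtures of squares, and a product of squares is a square. This is all that the dynamic alignment kernel theorem requires. Symmetry of the output distribution alone is not a sufficient hypothesis, but symmetry given the skeleton is.
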